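# The Bayes Error of Classification on Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent structure models allow graphs on different vertex sets to be classified together. We determine how small the error of such a classification can be. For any two generalized random dot product graphs of bounded dimension, with Bernoulli edge probabilities bounded away from one, we give a variational formula for the logarithm of the Bayes error on $n$ vertices. For every $\eta>0$, it is accurate up to a factor $1\pm\eta$ and an additive $O_\eta(n)$, uniformly over the latent distributions and the edge density.

We evaluate the formula for fixed Bezier curves that start at the origin and carry Beta distributed timepoints, as the degree scale $\Delta$ diverges. The log error is $O(n)$ if the curves share an arc up to an orthogonal map, and is of order $n\log\Delta$ otherwise. For curves that move steadily away from the origin and satisfy mild endpoint conditions, the Bayes error is $\Delta^{-(\lambda+o(1))n}$ with an explicit $\lambda\le 1/4$. When such models are unknown members of a compact family, $L$ training graphs per class suffice to attain this exponent if $L/\log\Delta\to\infty$, and in general do not if $L/\log\Delta\to0$.

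*Keywords:* latent structure models, random dot product graph, graph classification, Chernoff information

# 1 Introduction

In connectomics and the social sciences, the unit of observation is often an entire network, and the task is to predict a label attached to it. The random dot product graph (RDPG) [24] and its generalized form [19] describe each network by a distribution of latent vectors. Latent structure models [2] place that distribution on a curve. The multiple latent structure model of [1] uses Bezier curves from the origin for supervised learning, with the advantage that the graphs need not share a vertex set.

The theory in [1] concerns consistency. It leaves open how accurately such graphs can be classified, and what is lost along with the common vertex set. For independent observations, the best error exponent is the Chernoff information [8]. For two fixed edge probability matrices on $n$ shared vertices with degrees of order $\Delta$, a constant relative difference gives error at most $e^{-cn\Delta}$. Without shared vertices, each likelihood is a mixture over all latent configurations, and neither calculation applies.

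Vogelstein and Priebe [23] asked how shuffling the vertices affects the Bayes error, and constructed consistent classifiers. Haupt et al. [14] bounded the error of motif and spectral classifiers. Dan [9] found the sample size needed for weak-signal testing without vertex correspondence, and Papamichalis et al. [17] studied exponents for a sparse two-block model against an Erdős–Rényi graph. In the RDPG literature, Chernoff information has mainly been used for classifying vertices within one graph [21].

The closest results are the large deviation principles for dense graphs in the cut metric [5, 7, 12]. Grebík and Pikhurko [12] treat speed $n$ for all graphons and speed $n^2$ for step graphons. They also show that at every intermediate speed the rate function takes only the values $0$ and $\infty$. We find that the classification error for latent curves typically has just such an intermediate speed.

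Our main result is a Chernoff theorem for pairs of generalized RDPGs of bounded dimension with edge probabilities bounded away from one. It is a finite-sample statement, and it needs no density, smoothness, eigenvalue gap or lower bound on the edge probabilities. For the curves of [1] with Beta timepoints, it shows that the exponent falls from order $n\Delta$ to order at most $n\log\Delta$, however different the curves are. For outward curves, under endpoint conditions, we compute the constant in front of $n\log\Delta$. We also show that the number of training graphs needed to attain it has a threshold at order $\log\Delta$.

Section 2 defines the models and states the results. Section 3 works out two examples, and Section 4 discusses limitations. All proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

Graphs are simple and undirected, with $n$ vertices and adjacency matrix $A$. We fix $\kappa\in(0,1)$. The sparsity factor is $\rho\in(0,1-\kappa]$, and $\Delta=n\rho$. In asymptotic statements $\rho$ may depend on $n$ in any way such that $\Delta\to\infty$, so dense graphs are included.

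We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(v\|p)$ for its Bernoulli case. For probabilities $p,q$ and $0<\alpha<1$, let
$$h(p,q)=|\sqrt p-\sqrt q|,\qquad \chi_\alpha(p,q)=-\log\{p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\}.$$
For edge probability matrices, let $H^2(P,P')=\sum_{i<j}h^2(P_{ij},P'_{ij})$.

## 2.2 Definitions and Models

**Definition 1** (Generalized random dot product graph (GRDPG) [19]). Let $\mu$ be a probability measure with compact support $\mathcal S\subset\mathbb R^d$. Let $W$ be a symmetric bilinear form with values in $[0,1]$ on $\mathcal S\times\mathcal S$. Draw $x_1,\dots,x_n$ independently from $\mu$, and then draw $A_{ij}\sim\mathrm{Bernoulli}(\rho W(x_i,x_j))$ independently for $i<j$. The RDPG is the case $W(x,x')=x^\top x'$.

**Definition 2** (Bayes exponent). Let $\mathbb P_0,\mathbb P_1$ be the laws of $A$ under two equally likely classes $(\mu_0,W_0)$ and $(\mu_1,W_1)$. The Bayes error and its exponent are
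$$\mathrm{err}_n=\tfrac12\sum_A\min\{\mathbb P_0(A),\mathbb P_1(A)\},\qquad E_n=-\tfrac1n\log(2\,\mathrm{err}_n).$$

**Definition 3** (Confusion cost). For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal S_0\times\mathcal S_1$, put $p(z,z')=\rho W_0(x,x')$ and $q(z,z')=\rho W_1(y,y')$. For a probability measure $\pi$ on $\mathcal S_0\times\mathcal S_1$ with marginals $\pi_0,\pi_1$, put $K_k(\pi)=\mathrm{KL}(\pi_k\|\mu_k)$ and
$$\Psi_\alpha(\pi)=\alpha K_0(\pi)+(1-\alpha)K_1(\pi)+\frac n2\iint\chi_\alpha(p,q)\,d\pi\,d\pi .\tag{1}$$
Let $\Psi(\pi)=\sup_{0<\alpha<1}\Psi_\alpha(\pi)$. The confusion cost is $\Phi_n=\inf_\pi\Psi(\pi)$.

*Remark 1.* The first two terms of (1) are the price of drawing atypical vertices. The last is the price of drawing edges that hide the remaining difference. Thus $\Phi_n$ is a Gromov–Wasserstein cost [15] with entropy penalties on the marginals, similar in form to the unbalanced divergence of Séjourné et al. [20].

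**Definition 4** (Bezier model, after [1]). A Bezier model $\vartheta=(\gamma,a,b)$ is the RDPG with latent vectors $\gamma(t)$, $t\sim\mathrm{Beta}(a,b)$. Here $\gamma:[0,1]\to\mathbb R^d$ is a nonconstant polynomial of degree at most $R$, with $\gamma(0)=0$ and $0\le\gamma(s)^\top\gamma(t)\le1$. The model is *outward* if $b\ge1$ and the polynomial $\gamma(t)^\top\gamma'(t)/t$ is positive on $[0,1]$.

An outward curve can be parameterized by its radius $r\in[0,\bar r_\vartheta]$ as $r\,u_\vartheta(r)$, where $u_\vartheta$ is an analytic unit vector. Put
$$G_\vartheta(r,r')=u_\vartheta(r)^\top u_\vartheta(r'),\qquad \omega_\vartheta(r)=\|u_\vartheta'(r)\|.$$
We call $\omega_\vartheta$ the angular speed.

**Definition 5** (Order of contact). For outward models $\vartheta_0,\vartheta_1$, let $\bar r=\min_k\bar r_{\vartheta_k}$ and $\Gamma=G_{\vartheta_0}-G_{\vartheta_1}$. The pair is *regular* if the angular speeds $\omega_0,\omega_1$ differ at $r=0$ and at $r=\bar r$. Let $m(r)$ be the order of vanishing of $\Gamma$ at $(r,r)$, and let $m_*=\max_{[0,\bar r]}m(r)$.

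*Remark 2.* Since $G_\vartheta(r,r')=1-\frac12\|u_\vartheta(r)-u_\vartheta(r')\|^2$,
$$\Gamma(r,r')=-\tfrac12(r-r')^2\,(\omega_0^2-\omega_1^2)\big(\tfrac{r+r'}2\big)+O\big((r-r')^4\big).$$
So $m(r)=2$ where the angular speeds differ, and $m(r)=3$ at a simple zero of $\omega_0^2-\omega_1^2$. For a regular pair, $m_*$ is finite by analyticity.

## 2.3 Main Results

**Theorem 1** (Chernoff theorem for GRDPGs). *For every $\eta\in(0,1)$ there is $C=C(\eta,d,\kappa)$ such that, for all $n$, all $\rho\le1-\kappa$ and all pairs of $d$-dimensional GRDPGs,*
$$(1-\eta)\Phi_n-C\le E_n\le(1+\eta)\Phi_n+C.$$

The models may change with $n$. In particular, $E_n/\Phi_n\to1$ along every sequence for which $\Phi_n\to\infty$.

In the multiple latent structure model, each graph has its own curve and Beta parameters, so a class is a set of models. The hardest pair then determines the error.

**Corollary 1** (Graph-specific parameters). *Let $\mathcal K$ be a compact set of Bezier models and let $\Theta_0,\Theta_1\subset\mathcal K$ be nonempty. Let $\Phi^*$ be the infimum of $\Phi_n$ over $\Theta_0\times\Theta_1$. There is a rule whose error under every model in either class is at most $e^{-n[(1-\eta)\Phi^*-C]}$, for every $\eta\in(0,1)$. Every rule has worst-case error at least $e^{-n[(1+\eta)\Phi^*+C]}$. Here $C$ depends only on $\eta$, $\kappa$ and $\mathcal K$.*

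For fixed models, the additive constant in Theorem 1 matters only when the exponent stays bounded, and then its limit can be identified. With $\inf\emptyset=\infty$, define
$$\Phi_\infty=\inf\big\{\max_kK_k(\pi):\ W_0(x,x')=W_1(y,y')\ \ \pi\otimes\pi\text{-a.e.}\big\}.$$

**Theorem 2** (Fixed models). *Fix two GRDPGs and let $\Delta\to\infty$. Then $E_n\to\Phi_\infty$. If $\Phi_\infty=\infty$, then $E_n/\Phi_n\to1$.*

For constant $\rho$, the first assertion is the testing counterpart of the speed-$n$ principle of [12]. We now turn to curves.

**Theorem 3** (Dichotomy for Bezier curves). *Let each class be a fixed RDPG whose latent distribution is a finite mixture of those in Definition 4, and let $\Delta\to\infty$.*

*(a) If $O\mathcal S_0\cap\mathcal S_1$ is infinite for some orthogonal matrix $O$, then $E_n$ has a finite limit.*

*(b) Otherwise, $c\log\Delta\le E_n\le C\log\Delta$ for large $n$, where $c,C>0$ depend on the models and $\kappa$.*

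**Theorem 4** (Exact exponent). *Fix a regular pair of outward models $\vartheta_k=(\gamma_k,a_k,b_k)$ and let $\Delta\to\infty$. Then*
$$\mathrm{err}_n=\Delta^{-(\lambda+o(1))n},\qquad \lambda=\min\Big\{\frac{\max(a_0,a_1)}6,\ \frac1{2m_*}\Big\}.$$

For example, if the timepoints are uniform and $\omega_0^2-\omega_1^2$ has only simple zeros, then $\lambda=1/6$. This value does not depend on the dimension, the polynomial degree or the distance between the curves.

The Bayes rule uses the true models. To learn it from data, suppose that $\rho$ is known and that both models lie in a known compact set $\mathcal K$ of outward models. We observe $L$ independent training graphs from each class, each with $n$ vertices.

Fix a $1/(2\Delta)$-net of the unit ball of $\mathbb R^d$ with at most $(1+4\Delta)^d$ points. Let $\mathcal P$ consist of the matrices $(\rho x_i^\top x_j+1/n)$ with all $x_i$ in the net and all entries in $[0,1]$. Divide $[0,1]$ into $\lceil\sqrt\Delta\rceil$ equal bins. Call $t\in[0,1]^n$ *typical* for $\vartheta=(\gamma,a,b)$ if its bin frequencies are within total variation distance
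$$\epsilon_n=\max\{(\log\Delta/L)^{1/4},\,n^{-1/8}\}$$
of the $\mathrm{Beta}(a,b)$ bin probabilities. Write $P_{\vartheta,t}=(\rho\,\gamma(t_i)^\top\gamma(t_j))$.

---

**Algorithm 1:** Classification from training graphs.

**Data:** Training graphs, a test graph, $\mathcal K$ and $\rho$.

**Result:** A label for the test graph.

1. For each training graph, compute a maximizer $\hat P$ of its likelihood over $\mathcal P$.
2. Say that the graph *fits* $\vartheta$ if $H^2(\hat P,P_{\vartheta,t})\le n\log^2\Delta$ for some $t$ that is typical for $\vartheta$.
3. Let $\hat\Theta_k$ be the set of $\vartheta\in\mathcal K$ that more than half of the class $k$ graphs fit.
4. Apply the rule of Corollary 1 for $\hat\Theta_0,\hat\Theta_1$ to the test graph. Return $0$ if either set is empty.

---

**Theorem 5** (Number of training graphs). *Let $\Delta\to\infty$, and take error probabilities over both the training graphs and the test graph.*

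*(a) If $L/\log\Delta\to\infty$, then for every fixed regular pair in $\mathcal K$, Algorithm 1 has error $\Delta^{-(\lambda+o(1))n}$, with $\lambda$ as in Theorem 4.*

*(b) Suppose $L/\log\Delta\to0$. Take the curves of any regular pair, let $b_0=b_1=1$, and fix $0<a<a'\le3/m_*$. The problems $(a_0,a_1)=(a,a')$ and $(a_0,a_1)=(a',a)$ both have $\lambda=a'/6$. Nevertheless, every classifier has error at least $\Delta^{-(a/6+o(1))n}$ in one of them.*

# 3 Applications

## 3.1 The Angle Between Two Communities

The human connectome analysis in [1] uses two segments from the origin, with their angle as the feature. Consider two such classes, with unit segments, equal mixture weights, a common Beta law, and distinct angles $\varphi_0,\varphi_1\in(0,\pi/2]$.

A coupling allowed in $\Phi_\infty$ preserves all inner products on its support, by continuity. If $\pi_0$ charged both segments away from the origin, the angle $\varphi_0$ would occur in $\mathcal S_1$, which is impossible. Hence $K_0\ge\log2$. Matching one segment of each model gives $K_0=K_1=\log 2$. By Theorem 2,
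$$\mathrm{err}_n=2^{-n+o(n)}$$
whenever $\Delta\to\infty$, whatever the two angles are. This is the probability, on the exponential scale, that all vertices come from one community.

## 3.2 A Line and a Parabola

Let $\gamma_0(t)=(t/2,0)$ and $\gamma_1(t)=(t/2,ct^2)$, with $0<c\le1/2$ and $b_0,b_1\ge1$. Then $\omega_0=0<\omega_1$, so $m_*=2$ and $\lambda=\min\{\max(a_0,a_1)/6,\,1/4\}$ for every $c$. With uniform timepoints and constant $\rho$, the Bayes error is $n^{-n/6+o(n)}$.

A rule that sees only the true timepoints has error at least $e^{-Cn}$, even when the Beta parameters differ. The shape of the curve therefore contributes a factor of order $\log\Delta$ to the exponent.

# 4 Discussion

Without a common vertex set, the classification error is governed by the parts of the two latent distributions that are nearly congruent. Any two outward curves have such parts, because short arcs at equal radii give almost the same edge probabilities. Theorem 1 turns this geometry into an error exponent.

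The results have limits. Theorem 1 is uninformative at bounded degree, where $\Phi_n=O(1)$. We treat Bernoulli edges only, and the closed form in Theorem 4 is proved only for regular outward pairs. The classifiers are information-theoretic constructions, and we do not show that they can be computed in polynomial time.

# Appendix A: Proofs of Theorems

Take $\eta$ small. Through the proof of Theorem 1, $C$ depends only on $\eta,d,\kappa$, and $O(\eta)$ hides an absolute constant. Afterwards, constants may also depend on the fixed models or on $\mathcal K$. We often use that $h^2$ is jointly convex and that $(p-q)^2/4\le h^2(p,q)\le|p-q|$.

**Lemma 1.** *Let $p,q,p',q'\in[0,1-\kappa/2]$.*

*(a) The function $\alpha\mapsto\chi_\alpha(p,q)$ is concave, and $\min(\alpha,1-\alpha)h^2(p,q)\le\chi_\alpha(p,q)\le Ch^2(p,q)$.*

*(b) For $\alpha\in[\eta,1-\eta]$, we have $\chi_\alpha(p,q)\le(1+\eta)\chi_\alpha(p',q')+C\{h^2(p,p')+h^2(q,q')\}$.*

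*Proof.* Write $h=h(p,q)$. Hölder's inequality gives nonnegativity and concavity. Hence $2\min(\alpha,1-\alpha)\chi_{1/2}\le\chi_\alpha\le2\chi_{1/2}$. Also $1-e^{-\chi_{1/2}}=\frac12\{h^2+h^2(1-p,1-q)\}$ lies in $[h^2/2,Ch^2]$, and $e^{-\chi_\alpha}\ge\kappa/2$. This proves (a).

For (b), fix a small $\delta>0$. If $h(p,p')+h(q,q')\ge\delta h$, use (a). Otherwise write
$$1-e^{-\chi_\alpha}=g(p,q)+g(1-p,1-q),\qquad g(s,t)=\alpha s+(1-\alpha)t-s^\alpha t^{1-\alpha},$$
and regard both terms as functions of $(\sqrt p,\sqrt q)$. The second is smooth and vanishes to second order on the diagonal, so passing to $(p',q')$ changes it by $O(\delta h^2)$.

The first is homogeneous of degree two, so we may rescale to $\max(p,q)=1$. If then $h\le1/2$, the same reasoning applies. If $h>1/2$, use uniform continuity on $[\eta,1-\eta]\times[0,2]^2$. In all cases $\chi_\alpha$ changes by $o(1)h^2$ as $\delta\to0$, uniformly. Since $h^2\le\chi_\alpha(p,q)/\eta$, a small enough $\delta$ gives (b). ∎

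The function $\alpha\mapsto\Psi_\alpha(\pi)$ is nonnegative and concave, so its maximum over $[\eta,1-\eta]$ is at least $(1-\eta)\Psi(\pi)$. Suppose that $\tilde\Psi_\alpha$ is defined using edge probabilities within $2/n$ of $p$ and $q$. Then, for large $n$, Lemma 1(b) gives
$$\Psi(\pi)\le(1+O(\eta))\max_{\eta\le\alpha\le1-\eta}\tilde\Psi_\alpha(\pi)+C.\tag{2}$$

**Lemma 2.** *Let $n\ge4/\kappa$. Let $A$ have independent edges with probabilities $P_{ij}\le1-\kappa$, and suppose $P\le\tilde P\le P+2/n$ entrywise.*

*(a) Every graph is at most $e^{2n/\kappa}$ times as likely under $P$ as under $\tilde P$.*

*(b) Suppose $\tilde P$ lies in a finite set $\mathcal P$ of edge probability matrices, and $\hat P$ maximizes the likelihood over $\mathcal P$. Then $\Pr\{H^2(\hat P,P)\ge s\}\le|\mathcal P|e^{Cn-s/4}$.*

*Proof.* Each vertex pair contributes a likelihood ratio of at most $1+4/(\kappa n)$, which gives (a).

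Since $H^2(P,\tilde P)\le n$, the event in (b) implies $H^2(\hat P,\tilde P)\ge s/2-n$. Apply Markov's inequality to the square root of the likelihood ratio. Under $\tilde P$, a given $P'$ has likelihood at least that of $\tilde P$ with probability at most $e^{-H^2(P',\tilde P)/2}$. A union bound and (a) finish the proof. ∎

The next lemma uses the outlier removal idea of Dunagan and Vempala [11].

**Lemma 3.** *Let $\nu$ be a finite measure with bounded support in $\mathbb R^D$, and let $M>0$.*

*(a) There is a set $T$ with $\nu(T^c)\le D/M$ such that $\sup_{T\times T}B^2\le M^2\iint B^2\,d\nu\,d\nu$ for every bilinear form $B$.*

*(b) For $n\ge2$, there is a set $T$ with $\nu(T^c)\le C_D(\log n)/M$ such that every linear form $\ell$ satisfies*
$$\sup_T\ell^2\le2M\Big(\int_T\ell^2d\nu+\frac1n\int\ell^2d\nu\Big).$$

*Proof.* Work in the span of the support, where $\Sigma=\int zz^\top d\nu$ is invertible. For (a), take $T=\{z:z^\top\Sigma^{-1}z\le M\}$. Markov's inequality bounds $\nu(T^c)$, and Cauchy–Schwarz gives $\sup_T\ell^2\le M\int\ell^2d\nu$ for linear $\ell$. Apply this in each argument of $B$.

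For (b), let $T_0$ be the support, and put
$$\Sigma_j=\int_{T_j}zz^\top d\nu+\Sigma/n,\qquad T_{j+1}=\{z\in T_j:z^\top\Sigma_j^{-1}z\le M\}.$$
Each step removes mass at most $D/M$. The matrices decrease and lie between $\Sigma/n$ and $2\Sigma$. Hence $\det\Sigma_{j+1}\ge\frac12\det\Sigma_j$ for some $j\le D\log_2(2n)$. Together with $\Sigma_{j+1}\preceq\Sigma_j$, this forces $\Sigma_{j+1}\succeq\frac12\Sigma_j$. Take $T=T_{j+1}$. ∎

We also need a local entropy bound of the kind used by Birgé [3]. It holds even for functions that vanish.

**Lemma 4.** *Consider the nonnegative functions in a linear space of dimension at most $D$, on a finite set with positive weights. Give them the metric $\varrho(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. For $r\ge\delta$, a ball of radius $r$ contains at most $(5r/\delta)^{2D}$ points at mutual distances at least $\delta$.*

*Proof.* The closed ball $\mathcal B$ is compact and convex. Put $\epsilon=(\delta/5r)^2$. For $g,f\in\mathcal B$, convexity gives $\varrho^2(g,(1-\epsilon)g+\epsilon f)\le4\epsilon r^2<\delta^2/4$. So the sets $(1-\epsilon)g+\epsilon\mathcal B\subset\mathcal B$ are disjoint for separated points $g$. Compare volumes in the affine hull of $\mathcal B$. ∎

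### Proof of Theorem 1

Both $E_n$ and $\Phi_n$ lie in $[0,\frac n2\log(1/\kappa)]$, as one sees from the empty graph and from $\pi=\mu_0\otimes\mu_1$. We may therefore assume that $n$ is large in terms of $\eta,d,\kappa$. It suffices to obtain factors $1+O(\eta)$.

**Part I: $E_n\le(1+O(\eta))\Phi_n+C$.**

Fix $\pi$ with $\psi=\Psi(\pi)+1<\infty$, and write $p_0=p$, $p_1=q$. We claim that some symmetric function $v(z,z')\in[0,1]$ satisfies
$$K_k(\pi)+\frac n2\iint\mathrm{kl}(v\|p_k)\,d\pi\,d\pi\le\psi,\qquad k=0,1.\tag{3}$$

The points of $\mathbb R^2$ that dominate the pair of left sides, for some $v$, form a nonempty, convex, upward closed subset of the nonnegative quadrant. If it omits $(\psi,\psi)$, separation gives $\alpha\in[0,1]$ with $\alpha u_0+(1-\alpha)u_1\ge\psi$ on this set. After a small change of $\alpha$, we have $0<\alpha<1$ and $\alpha u_0+(1-\alpha)u_1>\Psi(\pi)$ on the set. However, the choice $\mathrm{Bern}(v)\propto\mathrm{Bern}(p)^\alpha\mathrm{Bern}(q)^{1-\alpha}$ gives $\alpha\,\mathrm{kl}(v\|p)+(1-\alpha)\mathrm{kl}(v\|q)=\chi_\alpha(p,q)$. This contradiction proves the claim.

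We next bound the likelihood ratios. The variational formula for relative entropy gives, for $t>0$,
$$\mathrm{kl}(v\|p)\ge-tv-\log(1-p+pe^{-t})\ge-tv+(1-e^{-t}/\kappa)\,\mathrm{kl}(0\|p).$$
Thus $\mathrm{kl}(0\|p)\le(1+\eta)\mathrm{kl}(v\|p)+Cv$. Also $\mathrm{kl}(v\|p)\ge v(\log\beta-1)$ when $v>\beta p$. Set $v$ to zero wherever $v>\beta\min(p,q)$. For a large constant $\beta$, (3) then holds with $(1+2\eta)\psi$ on the right.

Draw $z_i$ independently from $\pi$, and then $A_{ij}\sim\mathrm{Bern}(v(z_i,z_j))$. Call this law $\mathbb V$. Put $\xi_k=\log^+(d\pi_k/d\mu_k)$, which has mean at most $K_k+1$, and
$$Y_k=\sum_i\xi_k(z_i)+\sum_{i<j}\log\frac{\mathrm{Bern}(v(z_i,z_j))(A_{ij})}{\mathrm{Bern}(p_k(z_i,z_j))(A_{ij})}.$$
Condition every $z_i$ on $\max_k\xi_k\le(\psi+1)/\eta$, an event of probability at least $1-2\eta$. The conditional mean of $Y_k$ is at most $(1+O(\eta))n(\psi+1)$. Its fluctuations have three sources.

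- The vertex sum has variance at most $Cn\psi^2$.
- Each edge term is bounded above and has bounded second moment. Given $z$, the edge sum therefore has variance at most $Cn^2$.
- The mean of the edge sum given $z$ is $\sum_{i<j}\mathrm{kl}(v\|p_k)(z_i,z_j)$. Its kernel lies in $[0,C]$ and has mean at most $C\psi/n$. Only pairs sharing a vertex are correlated, so its variance is at most $Cn^2\psi$.

By Chebyshev's inequality, for some $t=(1+O(\eta))n\psi+Cn$, the event $F=\{\max_kY_k\le t\}$ has $\mathbb V(F)\ge\frac12(1-2\eta)^n$. A change of measure gives $\mathbb P_k(A')\ge e^{-t}\,\mathbb V(F,\,A=A')$ for each graph $A'$ and both $k$. Summing over $A'$ proves Part I.

**Part II: $\Phi_n\le(1+O(\eta))E_n+C$.**

We extract a coupling from the graphs on which the two classes overlap.

*Step 1: A joint law.* Draw $A$ from $\min(\mathbb P_0,\mathbb P_1)/(2\,\mathrm{err}_n)$. Given $A$, draw $x=(x_i)$ and $y=(y_i)$ independently from their posteriors under the two classes. This law $\mathbb Q$ is invariant under relabeling of the vertices. Its $(x,A)$ and $(y,A)$ marginals are at most $e^{nE_n}$ times the corresponding model laws.

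The functions $\rho W_k(x,\cdot)$ have supremum norm at most $\rho$ on $\mathcal S_k$, and lie in a space of dimension at most $d$. So we can round each latent vector to one of at most $(1+4\Delta)^d$ representatives in $\mathcal S_k$, changing every edge probability by at most $1/n$. Do so, and then add $1/n$ to every edge probability.

Until the last paragraph of the proof, $x,y,\mu_k,p,q$ refer to these rounded models. Their edge probabilities lie in $[1/n,1-\kappa/2]$. After appending constant coordinates, they are bilinear in $z=(x,y)\in\mathbb R^D$, where $D=2d+2$. By Lemma 2(a),
$$\mathbb Q(x,A)\le e^{n(E_n+C)}\prod_i\mu_0(x_i)\prod_{i<j}\mathrm{Bern}(p(x_i,x_j))(A_{ij}),\tag{4}$$
and likewise for $(y,A)$.

*Step 2: Near independence.* We use the pinning argument of Montanari [16] and Raghavendra and Tan [18]. Each $z_i$ takes $n^{O(d)}$ values. For $m=\lfloor n/\log n\rfloor$, the chain rule for mutual information gives
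$$\sum_{s=0}^{m-1}I(z_n;z_{s+1}\mid z_1,\dots,z_s)\le C\log n.$$
Choose the $s$ with the smallest term. There are $e^{O(dn)}$ values of $(z_1,\dots,z_s)$. By Markov's inequality, some value has probability at least $e^{-Cn}$ and conditional mutual information at most $\delta_n=C(\log^2n)/n$.

Condition on this value and delete the first $s$ vertices. The remaining $n'=n-s$ vertices are exchangeable, and (4) persists for them with a larger $C$. Let $\pi$ be the law of one $z_i$, and let $\Pi$ be the law of a pair. Then $\mathrm{KL}(\Pi\|\pi\otimes\pi)\le\delta_n$.

*Step 3: Trimming.* Apply Lemma 3(b) to $\pi$ with $M=\log^2n$. This gives a subset $T$ of its support with $\pi(T)\ge1-\eta$. Write $\langle f\rangle_\Pi$ and $\langle f\rangle_\pi$ for the integrals of $f$ over $T\times T$ against $\Pi$ and $\pi\otimes\pi$.

Squared Hellinger distance is at most relative entropy. Minkowski's inequality therefore gives
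$$\big|\langle f\rangle_\Pi^{1/2}-\langle f\rangle_\pi^{1/2}\big|\le\Big(\delta_n\sup_{T\times T}f\Big)^{1/2}\qquad(f\ge0).\tag{5}$$
Put $Z=n\langle h^2(p,q)\rangle_\pi$. Applying Lemma 3(b) in both arguments of $p-q$ gives
$$\sup_{T\times T}|p-q|\le C\log^2n\,\sqrt{(1+Z)/n}.\tag{6}$$

*Step 4: Cells of small conditional entropy.* For $(x,y)\in T$, regard the rows $f_x=p(x,\cdot)$ and $g_y=q(y,\cdot)$ as functions on $T$. Use the metric $\varrho$ of Lemma 4 with weights $\pi$. Choose a maximal $n^{-1/2}$-separated set among all these rows. Let $U(x)$ and $V(y)$ be points of this net nearest to $f_x$ and $g_y$. Define the cell of $z$ as $c(z)=(U(x),V(y))$ for $z\in T$, and $c(z)=*$ otherwise.

Let $\zeta(z)=n\varrho^2(f_x,g_y)$, so that $\int_T\zeta\,d\pi=Z$. Order the net by distance from $f_x$. By Lemma 4, the rank $J$ of $V(y)$ is at most $(5+5\sqrt\zeta)^{2D}$. The cell is determined by $x$, the indicator of $T$, and $J$. Coding $J$ with weights $1/(2J^2)$ and applying Jensen's inequality bounds the conditional Shannon entropy:
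$$\mathrm{Ent}(c\mid x)\le C+C\log(1+Z).\tag{7}$$
The same bound holds for $\mathrm{Ent}(c\mid y)$.

*Step 5: An exponential tilt.* For cells $c,c'\ne*$ with $\Pi(c,c')>0$, let $\bar p,\bar q$ be the conditional means of $p,q$ under $\Pi$ given $(c,c')$. For $j\in\{0,1\}$, put $\phi_{cc'}(j)=\log\{\mathrm{Bern}(\bar q)(j)/\mathrm{Bern}(\bar p)(j)\}$. For all other pairs of cells, put $\phi_{cc'}=0$.

Fix $\alpha\in[\eta,1-\eta]$. For an arbitrary sequence of cells $c=(c_i)$, define
$$S(x,c,A)=\sum_i\log\frac{\pi(x_i,c_i)}{\mu_0(x_i)}+\sum_{i<j}\big\{(1-\alpha)\phi_{c_ic_j}(A_{ij})-\Lambda_{ij}\big\}.$$
Here $\pi(x,c)$ is the joint law of $x$ and $c(z)$, and $e^{\Lambda_{ij}}$ is the mean of $e^{(1-\alpha)\phi_{c_ic_j}}$ under $\mathrm{Bern}(p(x_i,x_j))$.

Under the rounded class $0$ model, $\sum_ce^{S(x,c,A)}$ has mean one. By (4) and Jensen's inequality, the $\mathbb Q$-mean of $S$ at the actual cells is at most $n(E_n+C)$.

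The quantity $e^{\Lambda_{ij}}$ is affine in $p$. So, given two cells other than $*$, the conditional mean of $\Lambda_{ij}$ is at most $-\chi_\alpha(\bar p,\bar q)$. Writing $\bar\phi$ for the $\mathbb Q$-mean of $\phi_{c_ic_j}(A_{ij})$, we obtain
$$n(E_n+C)\ge n'\{K_0(\pi)-\mathrm{Ent}(c\mid x)\}+\binom{n'}2\big\{(1-\alpha)\bar\phi+\langle\chi_\alpha(\bar p,\bar q)\rangle_\Pi\big\}.$$
The same argument for class $1$, with the tilt $-\alpha\phi$, gives
$$n(E_n+C)\ge n'\{K_1(\pi)-\mathrm{Ent}(c\mid y)\}+\binom{n'}2\big\{-\alpha\bar\phi+\langle\chi_\alpha(\bar p,\bar q)\rangle_\Pi\big\}.$$
Average these inequalities with weights $\alpha$ and $1-\alpha$. The terms in $\bar\phi$ cancel, and (7) yields
$$\alpha K_0+(1-\alpha)K_1+\frac n2\langle\chi_\alpha(\bar p,\bar q)\rangle_\Pi\le(1+\eta)E_n+C+C\log(1+Z).\tag{8}$$

*Step 6: Removing the cell averages.* Let $p^\circ$ be the conditional mean of $p$ given the two cells under $\pi\otimes\pi$. Two rows $f_x,f_{\hat x}$ from the same cell are within $\varrho$-distance $2/\sqrt n$. Resample the two arguments of $p$ within their cells, one at a time. Convexity and the triangle inequality give $\langle h^2(p,p^\circ)\rangle_\pi\le16/n$.

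For such rows, Lemma 3(b) gives $\sup_T|f_x-f_{\hat x}|\le C(\log n)/\sqrt n$. Hence $h^2(p,p^\circ)\le C(\log n)/\sqrt n$ on $T\times T$. Now (5) gives $\langle h^2(p,p^\circ)\rangle_\Pi\le C/n$. By convexity, the same bound holds for $\langle h^2(\bar p,p^\circ)\rangle_\Pi$. Therefore $\langle h^2(p,\bar p)\rangle_\Pi\le C/n$, and likewise for $q$.

Lemma 1(b) now gives $n\langle\chi_\alpha(p,q)\rangle_\Pi\le(1+\eta)n\langle\chi_\alpha(\bar p,\bar q)\rangle_\Pi+C$. Apply (5) to $\chi_\alpha(p,q)\le C|p-q|$. By (6) and the boundedness of $n^{-1/2}\log^4n$,
$$n\langle\chi_\alpha(p,q)\rangle_\pi\le(1+\eta)^2n\langle\chi_\alpha(\bar p,\bar q)\rangle_\Pi+C\sqrt{1+Z}.$$
Insert this in (8). Lemma 1(a) gives $Z\le\eta^{-1}n\langle\chi_\alpha(p,q)\rangle_\pi$. So the terms involving $Z$ are at most $\eta\frac n2\langle\chi_\alpha(p,q)\rangle_\pi+C$, and can be absorbed on the left:
$$\alpha K_0+(1-\alpha)K_1+\frac n2\langle\chi_\alpha(p,q)\rangle_\pi\le(1+O(\eta))E_n+C.$$

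Finally, let $\pi^T=\pi(\cdot\mid T)$, which does not depend on $\alpha$. The chain rule gives $\pi(T)K_k(\pi^T)\le K_k(\pi)+\log2$. Thus $\Psi_\alpha(\pi^T)\le(1+O(\eta))E_n+C$ in the rounded models, for all $\alpha\in[\eta,1-\eta]$.

Lift $\pi^T$ to the original supports by drawing each coordinate from the original $\mu_k$, conditioned on its rounded value. This preserves both relative entropies and changes the edge probabilities by at most $2/n$. Inequality (2) completes the proof. ∎

### Proof of Corollary 1

The lower bound on the error follows from Theorem 1, applied to each pair.

For the upper bound, generate timepoints as $F_{a,b}^{-1}(U)$, where $U$ is uniform and $F_{a,b}$ is the Beta distribution function. On $\mathcal K$, the function $F_{a,b}$ is Lipschitz in $(a,b)$ in supremum norm, and every subinterval of length $\delta$ has mass at least $c\delta^C$. So $\vartheta\mapsto\gamma\circ F_{a,b}^{-1}$ is Hölder continuous in supremum norm. Hence $\Theta_k$ has a subset $N_k$, of size polynomial in $n$, that approximates the edge probabilities of every member to within $1/n$.

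Let $\mathbb P_\vartheta^+$ be the law obtained by adding $1/n$ to every edge probability. For large $n$, it is a GRDPG of dimension $d+1$ with probabilities at most $1-\kappa/2$. Choose the class with the larger value of $\sum_{\vartheta\in N_k}\mathbb P_\vartheta^+(A)$. By Lemma 2(a), the error under any member of either class is at most
$$e^{Cn}\sum_{\vartheta\in N_0,\ \vartheta'\in N_1}\ \sum_A\min\{\mathbb P_\vartheta^+(A),\mathbb P_{\vartheta'}^+(A)\}.$$
Apply Theorem 1 and (2). Bounded $n$ is absorbed into $C$. ∎

### Proof of Theorem 2

Let $\pi$ be allowed in $\Phi_\infty$, with finite $K_0$ and $K_1$. Use the change of measure in Part I with $v=p=q$ and with $\xi_k=\log(d\pi_k/d\mu_k)$. The edge terms vanish, and the law of large numbers gives $\limsup E_n\le\max_kK_k(\pi)$.

Conversely, suppose $E_n\le E<\infty$ along a subsequence. Use the law $\mathbb Q$ of Step 1, before rounding, and let $\hat\pi$ be the empirical law of the pairs $(x_i,y_i)$. Apply Lemma 2(b) to the family of all rounded matrices from both classes, which has at most $2(1+4\Delta)^{dn}$ members. With $\mathbb Q$-probability tending to one, both true edge probability matrices satisfy $H^2(\hat P,\cdot)\le n\log^2\Delta$. On this event,
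$$\iint h^2(W_0,W_1)\,d\hat\pi\,d\hat\pi\le C(\log^2\Delta)/\Delta\to0.$$

Fix $\epsilon>0$, and consider the weakly compact sets $\mathcal L_k=\{\nu:\mathrm{KL}(\nu\|\mu_k)\le E+\epsilon\}$. By Sanov's theorem [10], the empirical law of a sample from $\mu_k$ misses a given open neighborhood of $\mathcal L_k$ with probability at most $e^{-n(E+\epsilon)+o(n)}$. Under $\mathbb Q$, this probability therefore tends to zero.

We may thus choose realizations of $\hat\pi$ with a weak limit whose marginals lie in $\mathcal L_k$ and for which $W_0=W_1$ almost everywhere. Hence $\Phi_\infty\le E+\epsilon$. This proves $E_n\to\Phi_\infty$. The last assertion follows from Theorem 1. ∎

In the remaining proofs we use two bounds. For every $\pi$ and every Borel set $S$,
$$\iint h^2(W_0,W_1)\,d\pi\,d\pi\le\frac{4\Psi(\pi)}\Delta,\qquad \Psi(\pi)\ge K_k(\pi)\ge\pi_k(S)\log\frac1{\mu_k(S)}-\log2.\tag{9}$$
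The first uses $\alpha=1/2$ and Lemma 1(a). The second lets $\alpha$ tend to an endpoint and applies data processing.

### Proof of Theorem 3

(a) The set $O\mathcal S_0\cap\mathcal S_1$ is infinite and semialgebraic. It therefore contains a compact smooth arc that avoids the endpoints of all component curves. On this arc, both $\mu_1$ and the image of $\mu_0$ under $O$ dominate a positive multiple of arclength. Draw $y$ from normalized arclength and put $x=O^\top y$. This coupling shows that $\Phi_\infty<\infty$, and Theorem 2 applies.

(b) In either class, all timepoints are below $\Delta^{-1/2}$ with probability at least $\Delta^{-Cn}$. All edge probabilities are then $O(1/n)$, so the graph is empty with conditional probability at least $e^{-Cn}$. Hence $E_n\le C\log\Delta$.

For the lower bound we use two facts from [4]. First, the finite fibers of a semialgebraic family have bounded cardinality. Second, if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $N,C$. This is the Łojasiewicz inequality.

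By the first fact, there is $J\ge2$ such that every $O\mathcal S_0\cap\mathcal S_1$ has fewer than $J$ points. On $(\mathcal S_0\times\mathcal S_1)^J$, put
$$f=\max_{i,j}|x_i^\top x_j-y_i^\top y_j|,\qquad g=\min_{i\ne j}\|x_i-x_j\|.$$
If $f=0$, an orthogonal map sends each $x_i$ to $y_i$, so $g=0$. Therefore $g^N\le Cf$.

Suppose $\Psi(\pi)\le\log\Delta$. By (9) and Lemma 3(a), for large $\Delta$ there is a set $T$ with $\pi(T)\ge1/2$ and $f\le\Delta^{-1/3}$ on $T^J$. Its first projection is covered by $J$ balls of radius $C\Delta^{-1/(3N)}$.

A nonconstant polynomial of degree at most $R$ stays in an interval of length $\delta$ on a set of measure $O(\delta^{1/R})$. Thus these balls have $\mu_0$-mass at most $\Delta^{-c}$. By (9), $\Psi(\pi)\ge c'\log\Delta$. Hence $\Phi_n\ge\min(c',1)\log\Delta$, and Theorem 1 finishes the proof. ∎

### A stable lower bound for outward curves

Fix a regular pair $\vartheta_0,\vartheta_1$ in a compact set $\mathcal K$ of outward models. The radius $t\,\|\gamma(t)/t\|$ is analytic, with derivative bounded below uniformly on $\mathcal K$. By the inverse function theorem and compactness, there is $\eta_0>0$ such that every $G_\vartheta$ is holomorphic and uniformly bounded when both arguments are within $3\eta_0$ of $[0,\bar r_\vartheta]$. Decrease $\eta_0$ so that $m(r)=2$ on $[0,\eta_0]$ and on $[\bar r,\bar r+\eta_0]$.

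For $\eta\le\eta_0$, call $\vartheta'$ *$\eta$-close* to $\vartheta$ if $|a-a'|\le\eta$, $|\bar r_\vartheta-\bar r_{\vartheta'}|\le\eta$, and
$$|G_\vartheta-G_{\vartheta'}|\le\Delta^{-1/2+\eta}\quad\text{on }[0,\max(\bar r_\vartheta,\bar r_{\vartheta'})]^2.$$

**Lemma 5.** *For each small $\eta$ and all large $\Delta$, every pair $\vartheta_0',\vartheta_1'\in\mathcal K$ with $\vartheta_k'$ $\eta$-close to $\vartheta_k$ has $\Phi_n\ge(\lambda-\eta)\log\Delta$.*

*Proof.* We first bound the Lebesgue measure of sets on which $\Gamma$ is small. If $S\subset[0,\bar r+\eta_0]$ is closed and $|\Gamma|\le\tau$ on $S\times S$, then
$$|S|\le C\tau^{1/m_*},\qquad\text{and}\qquad |S|\le C\tau^{1/2}\ \text{ if }S\subset[0,\eta_0].\tag{10}$$

To see this, cover the relevant range by finitely many intervals $I$ such that some derivative $\partial_1^i\partial_2^j\Gamma$ is bounded away from zero on $I\times I$. Its order $m=i+j$ lies between $2$ and $m_*$, and equals $2$ in the second case. If $|S\cap I|=\delta>0$, choose $m+1$ points of $S\cap I$ with gaps at least $\delta/m$. A divided difference of order $(i,j)$ at these points is at most $C\tau\delta^{-m}$ in absolute value. It is also an average of $\partial_1^i\partial_2^j\Gamma/(i!j!)$ over $I\times I$. So $\delta^m\le C\tau$, which proves (10) for $\tau\le1$. Larger $\tau$ is trivial.

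By symmetry, assume $a_0\ge a_1$. Put $a=a_0-\eta$ and $\epsilon=\Delta^{-1/2+\eta}$. Let $\pi$ be a coupling for the primed models. Since $\lambda\le1/4$, we may assume $\Psi(\pi)\le\log\Delta$. Write $r=\|x\|$ and $s=\|y\|$. For $\sigma=2^{-j}\in[8\epsilon,1]$, consider the shell $\{\sigma/2<\max(r,s)\le\sigma\}$.

On pairs from this shell, $(W_0-W_1)^2\le4\sigma^2h^2(W_0,W_1)$. Apply Lemma 3(a), with $M=\log^2\Delta$, to the restriction of $\pi$ to the shell. By (9), we obtain a subset $T_\sigma$ such that, for large $\Delta$,
$$|x^\top x'-y^\top y'|\le\sigma\epsilon\quad\text{on }T_\sigma\times T_\sigma.\tag{11}$$
The total mass removed from the $O(\log\Delta)$ shells is $o(1)$.

On the diagonal, (11) gives $|r-s|\le2\epsilon$, and so $r,s\in[\sigma/4,\sigma]$. Let $S_\sigma$ be the closure of the set of radii $r\le\bar r_{\vartheta_1'}$ that occur in $T_\sigma$. The function $ss'G_{\vartheta_1'}(s,s')$ has gradient $O(\sigma)$ when $s,s'\le\sigma$. We may therefore replace $s,s'$ by $r,r'$ in (11) at a cost $O(\sigma\epsilon)$. Dividing by $rr'$ and using $\eta$-closeness gives
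$$|\Gamma|\le C\epsilon/\sigma\quad\text{on }S_\sigma\times S_\sigma.$$

Under $\vartheta_0'$, the radius has density at most $Cr^{a-1}$, because $b_0'\ge1$. For $\sigma>\eta_0$, (10) shows that $S_\sigma$ has probability at most $C\epsilon^{1/m_*}$. For $\sigma\le\eta_0$, its probability is at most
$$C\sigma^{a-1}\min\{\sigma,(\epsilon/\sigma)^{1/2}\}\le C\max\{\epsilon^{a/3},\epsilon^{1/2}\}.$$
The last step follows by treating $\sigma\le\epsilon^{1/3}$ and $\sigma\ge\epsilon^{1/3}$ separately. The remaining radii lie in $[0,8\epsilon]$ or $[\bar r_{\vartheta_1'},\bar r_{\vartheta_1'}+2\epsilon]$. These have probability $O(\epsilon^a+\epsilon)$.

Thus $\pi_0$ puts mass $1-o(1)$ on a set whose model probability is at most $C(\log\Delta)\epsilon^{\min(a/3,\,1/m_*)}$. By (9),
$$\frac{\Psi(\pi)}{\log\Delta}\ge\Big(2\lambda-\frac\eta3\Big)\Big(\frac12-\eta\Big)-o(1)\ge\lambda-\eta.\qquad∎$$

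### Proof of Theorem 4

Lemma 5 gives $\Phi_n\ge(\lambda-o(1))\log\Delta$. For the reverse bound, draw $r$ uniformly from an interval $I$ and couple the two points of radius $r$. Then $W_0-W_1=rr'\Gamma(r,r')$.

First take $I=[\delta,2\delta]$ with $\delta=\Delta^{-1/6}$. There $W_k\ge\delta^2/2$ and $|W_0-W_1|\le C\delta^4$. So $nh^2(p,q)\le C\Delta\delta^6=C$. Also $K_k=a_k\log(1/\delta)+O(1)$. By Lemma 1(a), $\Phi_n\le\frac16\max(a_0,a_1)\log\Delta+O(1)$.

Next take $I=[r_*,r_*+\delta]$ with $\delta=\Delta^{-1/(2m_*)}$, where $m(r_*)=m_*$. Regularity lets us choose $r_*\in(0,\bar r)$. There $W_k\ge c$ and $|W_0-W_1|\le C\delta^{m_*}$, so again $nh^2(p,q)\le C$. Now $K_k=\log(1/\delta)+O(1)$, which gives $\Phi_n\le\frac1{2m_*}\log\Delta+O(1)$.

Hence $\Phi_n=(\lambda+o(1))\log\Delta$, and Theorem 1 completes the proof. ∎

### Proof of Theorem 5

(a) No classifier beats the Bayes error, so only an upper bound is needed.

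*The true models are retained.* By Hoeffding's inequality and a union bound over sets of bins, the true timepoints are atypical with probability at most $2^{\lceil\sqrt\Delta\rceil}e^{-2n\epsilon_n^2}$. Together with Lemma 2(b), this shows that, for large $n$, a graph fails to fit its own model with probability at most $e^{-n\epsilon_n^2}$. Therefore
$$\Pr(\vartheta_k\notin\hat\Theta_k)\le2^Le^{-Ln\epsilon_n^2/2}.$$
Since $n\epsilon_n^2\to\infty$ and $L\epsilon_n^2/\log\Delta\to\infty$, this is eventually at most $\Delta^{-n}$.

*All retained models are close to the truth.* Fix a small $\eta$. Suppose $\hat\Theta_k$ contains both $\vartheta=\vartheta_k$ and $\vartheta'$. We show that $\vartheta'$ is $\eta$-close to $\vartheta$ for large $n$, uniformly in the data.

Some training graph fits both models. So there are typical $t,t'$ with $H^2(P_{\vartheta,t},P_{\vartheta',t'})\le4n\log^2\Delta$. Let $x_i,x_i'$ be the corresponding latent vectors, with radii $r_i,r_i'$. Apply Lemma 3(a) to the empirical law of $(x_i,x_i')$, with $M=\log\Delta$. After discarding $o(n)$ indices,
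$$|x_i^\top x_j-x_i'^\top x_j'|\le\tau:=\Delta^{-1/2}\log^3\Delta$$
for all remaining $i,j$. In particular, $|r_i^2-r_i'^2|\le\tau$.

By typicality, the laws of the radius under $\vartheta$ and $\vartheta'$ are within $o(1)$ in the Lévy metric. This law is continuous in the model. It determines $\bar r_\vartheta$ through its support and $a$ through its behavior at zero. Compactness of $\mathcal K$ gives $|a-a'|+|\bar r_\vartheta-\bar r_{\vartheta'}|=o(1)$.

Fix a small $\beta>0$. For remaining indices with radii in $[\beta,\bar r_\vartheta-\beta]$, we have $|r_i-r_i'|\le\tau/\beta$. It follows that $|G_\vartheta-G_{\vartheta'}|(r_i,r_j)\le C_\beta\tau$. By Lipschitz continuity, this bound extends to all radii coming from the same bins. The bins that contain a remaining $t_i$ have Beta mass $1-o(1)$, and hence Lebesgue measure $1-o(1)$. Thus
$$|G_\vartheta-G_{\vartheta'}|\le C_\beta\tau\quad\text{on }S\times S,$$
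where $S$ omits measure at most $3\beta$ from $I=[0,\max(\bar r_\vartheta,\bar r_{\vartheta'})]$.

We extend this bound using two classical results. By Bernstein's theorem [22], a function that is bounded and holomorphic on a fixed neighborhood of $I$ is within $Ce^{-cN}$ of a polynomial $g$ of degree $N$ on $I$. By the Remez inequality [6], $\sup_I|g|\le e^{CN\sqrt\beta}\sup_S|g|$.

Taking $N=\lceil c^{-1}\log(1/\tau)\rceil$ turns a bound $O(\tau)$ on $S$ into a bound $O(\tau^{1-C\sqrt\beta})$ on $I$. Apply this in each variable. We obtain $|G_\vartheta-G_{\vartheta'}|\le C_\beta\tau^{1-C'\sqrt\beta}$ on $I\times I$, with $C'$ independent of $\beta$. For small $\beta$ and large $\Delta$, this is at most $\Delta^{-1/2+\eta}$, as required.

*Conclusion.* The test graph is independent of the training graphs. By Lemma 5 and Corollary 1, the total error is at most
$$2\Delta^{-n}+\exp\{-n[(1-\eta)(\lambda-\eta)\log\Delta-C]\}.$$
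Since $\eta$ is arbitrary, (a) follows.

(b) Theorem 4 gives $\lambda=a'/6$ in both problems. Compare the first problem with a test graph from class $0$ to the second problem with a test graph from class $1$. The correct answers differ. So the two conditional error probabilities sum to at least the overlap $\sum\min$ of the two data laws.

The overlap of two product laws is at least the product of the overlaps, and applying a common Markov kernel cannot reduce it. Let $c>0$ be the overlap of $\mathrm{Beta}(a,1)$ and $\mathrm{Beta}(a',1)$. The training data in the two problems use the same curves and $2nL$ independent timepoints, so their overlap is at least $c^{2nL}=\Delta^{-o(n)}$.

The test graphs come from $(\gamma_0,a,1)$ and $(\gamma_1,a,1)$. By Theorem 4, their overlap is $\Delta^{-(a/6+o(1))n}$. Multiplying the two bounds proves (b). ∎
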